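\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\rt}{\mathrm{tr}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\avx}{\overline{x}}
\newcommand{\Ri}{R_{\infty}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Price of Per-Coordinate Adaptivity\\ for Monotone Variational Inequalities}
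\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotone variational inequalities in $\R^d$ whose operator is smooth
with respect to an unknown diagonal matrix $\B$. On a domain of
$\ell_\infty$-diameter $\Ri$, an algorithm that is given $\B$ reaches error
$O(\Ri^2\tr(\B)/T)$ with $T$ operator evaluations. Adaptive step sizes achieve
the same without $\B$ if the operator is cocoercive. We show that for general
monotone operators, not knowing $\B$ costs a factor of $\sqrt{\ln d}$: in high
dimension, the optimal error of a deterministic algorithm is
\[
\Theta\left(\Ri^2\,\tr(\B)\cdot\min\left\{\frac{\sqrt{\ln d}}{T},\frac{1}{\sqrt T}\right\}\right).
\]
The upper bound improves on the previous guarantees, which lose a factor of
$\ln d$ even with ideal tuning, or are quadratic in the smoothness. Our algorithm
makes one evaluation per iteration, has no parameter other than $\Ri$, and handles
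non-smooth operators and noise with no logarithmic loss. The lower bound holds
already for bilinear games. We also show that randomization cannot give a
dimension-free rate faster than $1/\sqrt T$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Convex minimization, convex-concave saddle point problems and monotone games all
ask for a point $x^*$ in a convex set $\dom\subseteq\R^d$ with
\[
\ip{F(x)}{x^*-x}\le0\quad\forall x\in\dom,
\]
where $F\colon\dom\to\R^d$ is a monotone operator. In large problems the
smoothness of $F$ may differ greatly between coordinates. This is modeled by a
matrix $\B=\diag(\beta_1,\dots,\beta_d)$ such that
\begin{equation}
\|F(x)-F(y)\|_{\B^{-1}}\le\|x-y\|_{\B}\quad\forall x,y\in\dom.
\label{eq:smooth}
\end{equation}
If $\B$ is known, the extra-gradient method \cite{Korpelevich,Nemirovski04} run in
the norm $\|\cdot\|_\B$ has error $O(\Ri^2\tr(\B)/T)$, where $\Ri$ is the
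$\ell_\infty$-diameter of $\dom$. Per-coordinate step sizes in the style of
AdaGrad \cite{DHS,MS} aim to reach this bound when $\B$ is not known.

Two rules for setting such step sizes have been analyzed. Ene, Nguyen and Vladu
\cite{ENV}, building on \cite{BL}, slow a coordinate down according to how much
the \emph{iterate} has moved in it. Their bound has $\sum_i\beta_i\ln(2\beta_i)$
in place of $\tr(\B)$, which can be a factor $\ln d$ too large under every
initialization. The AdaPEG-Vector algorithm of Ene and Nguyen \cite{EN} slows a
coordinate down according to how much the \emph{operator value} has changed in
it. This gives the ideal $\tr(\B)$ for cocoercive operators, a class that includes
the gradients of smooth convex functions on $\R^d$ (see also \cite{JRGS,Kwon}).
For other monotone operators, such as those of bilinear games, the bound is
quadratic in the smoothness. With a single scalar step size there is no such
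distinction: optimal rates are known for all monotone operators \cite{EN}, and by
now under much more general continuity assumptions \cite{CRSN}. This raises the
question of whether the distinction is real. \emph{How much does it cost not to
know $\B$ when the operator is only monotone?}

In this work, we show that the cost is $\sqrt{\ln d}$. For the upper bound we use
both rules at once, and let the first supply the scale that the second
redistributes. Precisely, the operator differences feed a multiplicative update
driven by the iterate movement. The resulting bound is essentially the geometric
mean of the ideal bound and the best-tuned bound of \cite{ENV}. For the lower bound
we construct bilinear games on a fixed polytope on which no deterministic algorithm
does better. In dimension $e^{\Omega(T)}$ their error is
$\Omega(\Ri^2\tr(\B)/\sqrt T)$, which is the rate for non-smooth operators. Thus
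the dimension-free $1/T$ rate of \cite{EN} for cocoercive operators does not extend
to monotone operators, under any choice of algorithm. Table~\ref{tb:comparison}
compares the guarantees. Section~\ref{sec:results} states the results and explains
the ideas, and the appendix contains the complete proofs.

\begin{table}
\centering\small
\begin{tabular}{|c|c|c|}
\hline
\textbf{Reference} & \textbf{Setting} & \textbf{Error, in units of $\Ri^2/T$}\\
\hline\hline
\cite{Nemirovski04} & monotone, $\B$ known & $O(\tr(\B))$\\
\hline
\cite[App.~F]{EN} & cocoercive & $O(\tr(\B))$\\
\hline
\cite[App.~F]{EN} & monotone, $\B=\beta I$ & $O(d\gamma_0+d\beta^2/\gamma_0)$\\
\hline
\cite{ENV}, \cite[App.~G]{EN} & monotone, $\beta_i\ge\gamma_0$ &
 $O\big(\sum_i\beta_i\ln(2\beta_i/\gamma_0)\big)$\\
\hline\hline
\textbf{Thm.~\ref{thm:upper}} & monotone &
 $O\big(\tr(\B)\sqrt{\min\{1+H(\B),T\}}\big)$\\
\hline
\textbf{Thm.~\ref{thm:lower}} & bilinear, deterministic algorithms, $d\ge CT^4$ &
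 $\Omega\big(\tr(\B)\sqrt{\min\{\ln d,T\}}\big)$\\
\hline
\textbf{Thm.~\ref{thm:random}} & monotone, randomized algorithms, $d\ge e^{CT^2}$ &
 $\Omega\big(\tr(\B)\sqrt{T}\big)$\\
\hline
\end{tabular}
\caption{Guarantees for smooth operators with exact evaluations. Except in the first
row, $\B$ is unknown. The parameter $\gamma_0$ is the initial value of the
preconditioner in the earlier algorithms. The quantity $H(\B)\in[0,\ln d]$ is
defined in (\ref{eq:entropy}) and vanishes for $\B=\beta I$.}
\label{tb:comparison}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\textbf{Variational inequalities:} The domain $\dom\subseteq\R^d$ is non-empty,
compact and convex, and $\Ri>0$ is a known upper bound on its
$\ell_\infty$-diameter. The operator $F$ is \emph{monotone} if
$\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\dom$. The matrix $\B$ is always diagonal
with positive entries $\beta_i$. We call $F$ \emph{$\B$-smooth} if it satisfies
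(\ref{eq:smooth}), and \emph{$\B$-cocoercive} if
\[
\ip{F(x)-F(y)}{x-y}\ge\|F(x)-F(y)\|_{\B^{-1}}^2\quad\forall x,y\in\dom.
\]
A $\B$-cocoercive operator is monotone and $\B$-smooth. The unevenness of $\B$ is
measured by the relative entropy
\begin{equation}
H(\B)=\sum_{i=1}^dp_i\ln(dp_i)\in[0,\ln d],\qquad p_i=\frac{\beta_i}{\tr(\B)}.
\label{eq:entropy}
\end{equation}

\textbf{Error function:} The quality of $x\in\dom$ is
$\err(x)=\sup_{y\in\dom}\ip{F(y)}{x-y}\ge0$. A \emph{bilinear game} is a function
$f(x,y)$ on a product domain that is affine in each argument. Its operator
$F=(\nabla_xf,-\nabla_yf)$ is monotone, and
\begin{equation}
\ip{F(x,y)}{(\hat x,\hat y)-(x,y)}=f(\hat x,y)-f(x,\hat y),
\label{eq:gap}
\end{equation}
so its error function is the duality gap.

\textbf{Oracle model:} An algorithm knows $\dom$, evaluates $F$ at adaptively
chosen points of $\dom$, and outputs a point of $\dom$. In the stochastic setting,
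a query $x_t$ returns a vector $g_t$ whose conditional mean, given $x_t$ and all
earlier answers, is $F(x_t)$, and $\E\|g_t-F(x_t)\|^2\le\sigma^2$. The lower bounds
are for exact evaluations and put no limit on computation.

\textbf{Hadamard transforms:} For $y\in\R^r$, let $n<2r$ be the least power of two
with $n\ge r$. The \emph{Hadamard transform} $\mathsf h(y)\in\R^n$ is obtained by
padding $y$ with zeros and multiplying by a fixed $n\times n$ Hadamard matrix. Then
\begin{equation}
\|\mathsf h(y)\|_\infty\le\|y\|_1,\qquad\frac1n\sum_{j=1}^n\mathsf h(y)_j^2=\|y\|^2.
\label{eq:hadamard}
\end{equation}
In the coordinates $\mathsf h(y)$, the form $\|y\|^2$ is therefore diagonal with
trace one. This is the usual Pietsch domination \cite{Pietsch} of the inclusion
$\ell_1\to\ell_2$.

\textbf{Additional notation:} $\|\cdot\|$ is the Euclidean norm. For a diagonal
$\D\succeq0$ we write $\|x\|_\D^2=x^\top\D x$, and $\D_{t,i}$ is the $i$-th diagonal
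entry of $\D_t$. Note that $\|x-y\|_\D^2\le\Ri^2\tr(\D)$ for $x,y\in\dom$. We use
the following inequality, with the convention $0/0=0$.

\begin{lem}[\cite{DHS,MS}]
\label{lem:adagrad}
If $c_1,\dots,c_T\ge0$, then
$\sum_{t=1}^Tc_t/\sqrt{c_1+\dots+c_t}\le2\sqrt{c_1+\dots+c_T}$.
\end{lem}

\section{Algorithm, convergence guarantees and lower bounds}
\label{sec:results}

\subsection{Algorithm for bounded domains}

\begin{algorithm}
\caption{Past extra-gradient with coupled per-coordinate step sizes.}
\label{alg:main}
Let $x_0=z_0\in\dom$ and $\A_0=\M_0=\D_0=0$. Query $x_0$ and receive $g_0$.

For $t=1,\dots,T$, update:
\begin{align*}
x_t&\in\arg\min_{u\in\dom}\Big\{\ip{g_{t-1}}{u}+\tfrac12\|u-z_{t-1}\|_{\D_{t-1}}^2\Big\},
 \quad\text{query $x_t$ and receive $g_t$}\\
\A_{t,i}&=\frac1{\Ri}\sqrt{\textstyle\sum_{s=1}^t(g_{s,i}-g_{s-1,i})^2}&&\forall i\in[d]\\
\M_{t,i}&=\M_{t-1,i}\left(1+\frac{(x_{t,i}-x_{t-1,i})^2}{4\Ri^2}\right)
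 +\frac{\tr(\A_t)-\tr(\A_{t-1})}{d}&&\forall i\in[d]\\
\D_t&=\A_t+\M_t\\
z_t&\in\arg\min_{u\in\dom}\Big\{\ip{g_t}{u}+\tfrac12\|u-z_{t-1}\|_{\D_{t-1}}^2
 +\tfrac12\|u-x_t\|_{\D_t-\D_{t-1}}^2\Big\}
\end{align*}
Return $\avx_T=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithm}

Algorithm~\ref{alg:main} uses the updates for $x_t$ and $z_t$ that Ene and Nguyen
\cite{EN} derived from the method of Popov \cite{Popov}. What is new is the
preconditioner. The matrix $\A_t$ is the operator-difference rule of
\cite{MY,JRGS,EN}. The matrix $\M_t$ grows multiplicatively with the iterate
movement, as in \cite{ENV}, but it starts at zero. Whenever the trace of $\A_t$
increases, the same amount is spread evenly over the diagonal of $\M_t$, somewhat as
in the fixed-share update \cite{HW}. Ties in the minimizations are broken
arbitrarily.

\begin{thm}
\label{thm:upper}
Let $F$ be monotone. Suppose that $F=F'+F''$, where $F'$ is $\B$-smooth and
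$\|F''(x)\|\le G$ on $\dom$. The output of Algorithm~\ref{alg:main} satisfies
\[
\E[\err(\avx_T)]\le\frac{15\,\Ri^2\tr(\B)\sqrt{1+H(\B)}}{T}
+\frac{9\sqrt d\,\Ri(G+\sigma)}{\sqrt T}.
\]
If the evaluations are exact and $F$ is $\B$-smooth, then also
$\err(\avx_T)\le2\Ri^2\tr(\B)/\sqrt T$. If the evaluations are exact and $F$ is
$\B$-cocoercive, then $\err(\avx_T)\le6\Ri^2\tr(\B)/T$.
\end{thm}

\begin{proof}
\textbf{(Sketch)} The regret turns out to be at most
\[
\underbrace{\tfrac52\Ri^2\tr(\A_T)}_{\text{loss}}
-\underbrace{\tfrac12\Ri^2\tr(\M_T)}_{\text{gain}}.
\]
Consider the final stretch of iterations in which $\tr(\A_t)$ doubles. Let $V$ be
the largest total squared movement of a coordinate during this stretch, in units of
$\Ri^2$. Smoothness gives $\tr(\A_T)=O(\tr(\B)\sqrt{1+V})$. On the other hand, every
entry of $\M_t$ is at least $\tr(\A_T)/(2d)$ when the stretch begins, and one entry
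then grows by a factor $e^{\Omega(V)}$. So either $V=O(1+\ln d)$, or the gain exceeds
the loss and the regret is negative. The full proof is in Section~\ref{sec:upper}.
\end{proof}

\textbf{Comparison with prior work:} Set $\tilde\beta_i=\max\{\beta_i,\gamma_0\}$.
After rescaling the operator, the bound of \cite{ENV} with initial value $\gamma_0$
is of order $\Ri^2Z/T$, where $Z=\sum_i\tilde\beta_i\ln(2\tilde\beta_i/\gamma_0)$.
Using $\ln s\ge1-1/s$, we have
\[
Z\ge\sum_i\beta_i\ln\frac{\beta_i}{\gamma_0}\ge\tr(\B)(1+H(\B))-d\gamma_0,
\qquad Z\ge d\gamma_0\ln2.
\]
Hence $Z\ge\frac13\tr(\B)(1+H(\B))$ for every $\gamma_0$. Theorem~\ref{thm:upper}
replaces the factor $1+H(\B)$ by its square root, and needs no tuning to do so. For
$\B=\beta I$ it gives $O(d\beta\Ri^2/T)$. The bound of \cite{EN} for AdaPEG-Vector
gives this only if $\gamma_0=\Theta(\beta)$. The non-smooth, stochastic and
cocoercive terms are of the same order as for AdaPEG-Vector.

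\subsection{Lower bound for deterministic algorithms}

The factor $\sqrt{\ln d}$ is necessary, even if the algorithm is told $\tr(\B)$.

\begin{thm}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all
$\Ri,L>0$, $T\ge1$ and $d\ge CT^4$, there is a polytope $\dom\subseteq\R^d$ of
$\ell_\infty$-diameter at most $\Ri$ such that the following holds. For every
deterministic algorithm that makes $T$ evaluations, there is a bilinear game on
$\dom$ whose operator is $\B$-smooth for some $\B$ with $\tr(\B)\le L$, and on which
the output $\hat x$ satisfies
\[
\err(\hat x)\ge c\,\Ri^2L\cdot\min\left\{\frac{\sqrt{\ln d}}{T},\frac1{\sqrt T}\right\}.
\]
\end{thm}

\begin{proof}
\textbf{(Sketch)} The game is a chain
$\sum_t\ip{\phi_t}{y}\ip{\phi_t-\phi_{t-1}}{x}-\ip{\phi_1}{y}$ of length about $T$,
where $\phi_t$ is orthogonal to the first $t$ queries. This keeps the duality gap
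above $1$. For a generic chain, $\tr(\B)$ is of order $T$. We let the points of the
domain be flows in trees of depth $k$, and let $\phi_t$ approximately read the flow
through the $t$-th node of a hidden path. The differences $\phi_t-\phi_{t-1}$ then
read the flow that leaves the path. By (\ref{eq:hadamard}), the sum of their $k$
squares is dominated by a diagonal form of trace $O(1)$, supported on coordinates
that belong to this particular path. Concatenating $T/k$ paths gives
$\tr(\B)=O(T/\sqrt k)$. The domain needs coordinates for every possible path, so we
can take $k=\Theta(\ln d)$ only if the internal nodes have constant degree. The main
step is to make $\phi_t$ exactly orthogonal to all earlier queries while choosing
among only $12$ children. The full proof is in Section~\ref{sec:lower}.
\end{proof}

Running Algorithm~\ref{alg:main} for $T-1$ iterations gives the matching upper bound.

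\begin{cor}
Let $T\ge2$ and $d\ge CT^4$. Over domains in $\R^d$ of $\ell_\infty$-diameter at
most $\Ri$ and monotone operators that are $\B$-smooth for some unknown $\B$ with
$\tr(\B)\le L$, the optimal worst-case error of a deterministic algorithm with $T$
evaluations is $\Theta\big(\Ri^2L\min\{\sqrt{\ln d}/T,\,1/\sqrt T\}\big)$.
\end{cor}

\textbf{Comparison with prior work:} Chains that are kept orthogonal to the queries
are the classical tool for lower bounds on linear equations and bilinear games
\cite{Nemirovsky92,OX}. The resulting bounds hold with a known norm, so they cannot
show a cost for not knowing it. Hiding a coordinate by repeatedly discarding
candidates is familiar from online set cover \cite{AAABN}. We are not aware of an
earlier lower bound that separates known from unknown $\B$ in this model.

\subsection{Lower bound for randomized algorithms}

\begin{thm}
\label{thm:random}
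There are absolute constants $c,C>0$ with the following property. For all
$\Ri,L>0$, $T\ge1$ and $d\ge e^{CT^2}$, there is a polytope $\dom\subseteq\R^d$ of
$\ell_\infty$-diameter at most $\Ri$ such that the following holds. For every
randomized algorithm that makes $T$ evaluations, there is a monotone operator that
is $\B$-smooth for some $\B$ with $\tr(\B)\le L$, and on which
$\E[\err(\hat x)]\ge c\Ri^2L/\sqrt T$.
\end{thm}

The proof is in Section~\ref{sec:random}. It makes the operator insensitive to small
flows, in the spirit of the robust chains of \cite{WS,CDHS}, while keeping it
monotone. Together with Theorem~\ref{thm:upper}, it shows that the best
dimension-free rate is $\Theta(1/\sqrt T)$, with or without randomization.

\subsection{Remaining questions}

For randomized algorithms, a guarantee $\omega(d)\Ri^2\tr(\B)/T$ that is valid for
all $T$ requires $\omega(d)=\Omega((\ln d)^{1/4})$ by Theorem~\ref{thm:random}. We do
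not know whether the exponent can be raised to $1/2$. Also, our hard polytopes are
sections of a cube and are not full-dimensional. This is allowed in the model of
\cite{ENV,EN}, where $\dom$ is any convex set and $F$ is defined on $\dom$, and our
proofs use it. We leave open whether the factor $\sqrt{\ln d}$ is needed when $\dom$
is a box, or when $F$ is smooth on $\R^d$ and may be evaluated anywhere.

\appendix

\section{Appendix outline}

The three remaining sections can be read independently, apart from a normalization
that is stated at the start of Section~\ref{sec:lower} and reused in
Section~\ref{sec:random}.

\medskip
\begin{tabular}{ll}
\textbf{Section \ref{sec:upper}} & Analysis of Algorithm~\ref{alg:main} and proof of Theorem~\ref{thm:upper}.\\
\textbf{Section \ref{sec:lower}} & The hard bilinear games and proof of Theorem~\ref{thm:lower}.\\
\textbf{Section \ref{sec:random}} & The hard distribution and proof of Theorem~\ref{thm:random}.
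\end{tabular}

\section{Analysis of algorithm \ref{alg:main}}
\label{sec:upper}

In this section we write
\[
L=\tr(\B),\quad\delta_t=g_t-g_{t-1},\quad a_t=\tr(\A_t),\quad m_t=\tr(\M_t),\quad
\reg=\sup_{y\in\dom}\sum_{t=1}^T\ip{g_t}{x_t-y}.
\]
The diagonal entries of $\A_t$ and $\M_t$ are non-decreasing in $t$. By induction,
\begin{equation}
\M_{t,i}\ge a_t/d\quad\forall i\in[d],\qquad\text{and so}\qquad m_t\ge a_t.
\label{eq:floor}
\end{equation}

\subsection{Analysis of the stochastic regret}

We split the regret as in \cite{EN}. We then spend $\A_t$ on the operator differences
and keep $\M_t$ for the gain.

\begin{lem}
\label{lem:regret}
We have $\reg\le\frac12\Ri^2(5a_T-m_T)\le2\Ri^2a_T$.
\end{lem}

\begin{proof}
Fix $y\in\dom$. The optimality condition for $z_t$, tested at $y$, gives
\begin{align*}
\ip{g_t}{z_t-y}&\le\ip{\D_{t-1}(z_{t-1}-z_t)+(\D_t-\D_{t-1})(x_t-z_t)}{z_t-y}\\
&=\tfrac12\|x_t-y\|_{\D_t-\D_{t-1}}^2+\tfrac12\|z_{t-1}-y\|_{\D_{t-1}}^2-\tfrac12\|z_t-y\|_{\D_t}^2\\
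&\quad-\tfrac12\|z_{t-1}-z_t\|_{\D_{t-1}}^2-\tfrac12\|x_t-z_t\|_{\D_t-\D_{t-1}}^2.
\end{align*}
The optimality condition for $x_t$, tested at $z_t$, gives
\[
\ip{g_{t-1}}{x_t-z_t}\le\tfrac12\|z_{t-1}-z_t\|_{\D_{t-1}}^2
-\tfrac12\|x_t-z_{t-1}\|_{\D_{t-1}}^2-\tfrac12\|x_t-z_t\|_{\D_{t-1}}^2.
\]
Add these two inequalities and the term $\ip{\delta_t}{x_t-z_t}$, and sum over $t$.
Since $\D_0=0$ and $\D_t=\A_t+\M_t$, we obtain
\begin{align*}
\sum_{t=1}^T\ip{g_t}{x_t-y}\le\tfrac12\Ri^2(a_T+m_T)
&+\underbrace{\sum_{t=1}^T\Big(\ip{\delta_t}{x_t-z_t}-\tfrac12\|x_t-z_t\|_{\A_t}^2\Big)}_{(\star)}\\
&-\underbrace{\frac12\sum_{t=1}^T\Big(\|x_t-z_t\|_{\M_t}^2+\|x_t-z_{t-1}\|_{\M_{t-1}}^2\Big)}_{(\star\star)}.
\end{align*}
If $\A_{t,i}=0$ then $\delta_{t,i}=0$. Maximizing over each coordinate of $x_t-z_t$
and using Lemma~\ref{lem:adagrad}, we get
\[
(\star)\le\sum_{i=1}^d\sum_{t=1}^T\frac{\delta_{t,i}^2}{2\A_{t,i}}
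\le\Ri\sum_{i=1}^d\Big(\sum_{t=1}^T\delta_{t,i}^2\Big)^{1/2}=\Ri^2a_T.
\]
In $(\star\star)$, shift the index of the first term and use $\M_0=0$:
\[
(\star\star)\ge\frac12\sum_{t=1}^T\Big(\|x_{t-1}-z_{t-1}\|_{\M_{t-1}}^2+\|x_t-z_{t-1}\|_{\M_{t-1}}^2\Big)
\ge\frac14\sum_{t=1}^T\|x_t-x_{t-1}\|_{\M_{t-1}}^2=\Ri^2(m_T-a_T).
\]
The equality follows by taking the trace in the update for $\M_t$ and summing over
$t$. These bounds give the first inequality, and (\ref{eq:floor}) gives the second.
\end{proof}

\subsection{Analysis of the loss}

For any vectors $u_t$ indexed by a finite set, Cauchy--Schwarz gives
\begin{equation}
\sum_{i=1}^d\Big(\sum_tu_{t,i}^2\Big)^{1/2}\le\sqrt L\,\Big(\sum_t\|u_t\|_{\B^{-1}}^2\Big)^{1/2}.
\label{eq:cs}
\end{equation}
Write $\delta_t=F'(x_t)-F'(x_{t-1})+e_t$, so that $e_t$ collects the non-smooth part
and the noise, and let $\mathcal E=\sum_{i=1}^d\big(\sum_{t=1}^Te_{t,i}^2\big)^{1/2}$.
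The following bound holds for every realization of the noise.

\begin{lem}
\label{lem:loss}
We have $\reg\le15\Ri^2L\sqrt{1+H(\B)}+4\Ri\mathcal E$.
\end{lem}

\begin{proof}
If $m_T\ge5a_T$, then $\reg\le0$ by Lemma~\ref{lem:regret}. So assume $m_T<5a_T$,
which implies $a_T>0$. Let $\tau\ge1$ be the first iteration with $a_\tau\ge a_T/2$,
and let
\[
V_i=\frac1{\Ri^2}\sum_{t=\tau+1}^T(x_{t,i}-x_{t-1,i})^2.
\]
We first bound the movement. For $w\in[0,1]$ we have $1+w/4\ge e^{w/5}$. Together with
(\ref{eq:floor}) at iteration $\tau$, this gives
$\M_{T,i}\ge\frac{a_T}{2d}e^{V_i/5}$. Since $m_T<5a_T$, it follows that
$\frac1d\sum_ie^{V_i/5}<10$. By Jensen's inequality, with $p_i$ as in
(\ref{eq:entropy}),
\[
\ln10>\ln\sum_{i=1}^dp_i\,\frac{e^{V_i/5}}{dp_i}\ge\frac15\sum_{i=1}^dp_iV_i-H(\B).
\]
Including iteration $\tau$ itself, we obtain
\begin{equation}
\sum_{t=\tau}^T\|x_t-x_{t-1}\|_\B^2\le\Ri^2L\big(1+5\ln10+5H(\B)\big)\le13\Ri^2L(1+H(\B)).
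\label{eq:movement}
\end{equation}
We now bound the loss. By the choice of $\tau$ and subadditivity of the square root,
\[
\frac{a_T}2\le a_T-a_{\tau-1}\le\frac1{\Ri}\sum_{i=1}^d\Big(\sum_{t=\tau}^T\delta_{t,i}^2\Big)^{1/2}
\le\frac{\sqrt L}{\Ri}\Big(\sum_{t=\tau}^T\|F'(x_t)-F'(x_{t-1})\|_{\B^{-1}}^2\Big)^{1/2}
+\frac{\mathcal E}{\Ri}.
\]
The last step uses the triangle inequality in each coordinate and (\ref{eq:cs}).
Smoothness of $F'$ and (\ref{eq:movement}) now give
$a_T\le2L\sqrt{13(1+H(\B))}+2\mathcal E/\Ri$. The claim follows from
$\reg\le2\Ri^2a_T$ and $4\sqrt{13}<15$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\xi_t=F(x_t)-g_t$. By monotonicity and $\|x_0-y\|\le\sqrt d\Ri$,
\[
T\cdot\err(\avx_T)\le\sup_{y\in\dom}\sum_{t=1}^T\ip{F(x_t)}{x_t-y}
\le\reg+\sqrt d\,\Ri\Big\|\sum_{t=1}^T\xi_t\Big\|+\sum_{t=1}^T\ip{\xi_t}{x_t-x_0}.
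\]
The $\xi_t$ are martingale differences, so the last sum has mean zero and
$\E\|\sum_t\xi_t\|\le\sigma\sqrt T$. Since
$e_t=F''(x_t)-F''(x_{t-1})-\xi_t+\xi_{t-1}$, we have $\E\|e_t\|^2\le4(G+\sigma)^2$.
Hence
\[
\E[\mathcal E]\le\sqrt d\,\Big(\sum_{t=1}^T\E\|e_t\|^2\Big)^{1/2}\le2\sqrt{dT}\,(G+\sigma).
\]
Lemma~\ref{lem:loss} now gives the first claim.

For the other two claims the evaluations are exact. Lemma~\ref{lem:regret} and
(\ref{eq:cs}) give
\begin{equation}
\reg\le2\Ri\sqrt L\,\Big(\sum_{t=1}^T\|\delta_t\|_{\B^{-1}}^2\Big)^{1/2}.
\label{eq:crude}
\end{equation}
If $F$ is $\B$-smooth, each term of the sum is at most $\Ri^2L$, so
$\reg\le2\Ri^2L\sqrt T$. If $F$ is $\B$-cocoercive, we argue as in \cite{EN}. Fix
$y\in\dom$ and let $S=\sum_{t=1}^T\|F(x_t)-F(y)\|_{\B^{-1}}^2$. Since
$\|F(x_0)-F(y)\|_{\B^{-1}}\le\Ri\sqrt L$, the triangle inequality bounds the last
factor in (\ref{eq:crude}) by $2\sqrt S+\Ri\sqrt L$. Therefore
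\[
T\ip{F(y)}{\avx_T-y}\le\reg-S\le4\Ri\sqrt{LS}-S+2\Ri^2L\le6\Ri^2L.\qedhere
\]
\end{proof}

\section{Analysis of the deterministic lower bound}
\label{sec:lower}

\textbf{Normalization:} Suppose that we have a domain in $[-1,1]^{d'}$ with
$d'\le d$, and a family of operators with $\tr(\B)<L_0$ that forces error
$\varepsilon_0$. Append $d-d'$ coordinates on which the domain and the operator are
zero, with sufficiently small $\beta_i$. Then multiply the domain by $\Ri/2$ and
replace $F$ by $x\mapsto\frac{\Ri L}{2L_0}F(2x/\Ri)$. The new family has
$\tr(\B)\le L$ and forces error
\begin{equation}
\Ri^2L\cdot\frac{\varepsilon_0}{4L_0}.
\label{eq:scaling}
\end{equation}

\subsection{The domain}

Fix integers $k,m\ge1$ and let $N=mk$. Take $m$ disjoint forests. Each consists of
$4N$ complete $12$-ary trees with $k$ levels of nodes. Two distinct nodes are
\emph{siblings} if they have the same parent, or if they are roots in the same
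forest. The \emph{path} of a node consists of the node and its ancestors.

A \emph{flow} assigns a real number $z_v$ to each node, so that the value at every
non-leaf node is the sum of the values at its children. Flows may be negative, and
they form a linear space $\mathcal Z$. We use two families of quadratic forms on
$\mathcal Z$. For a node $v$ with path $v_1,\dots,v_i=v$, let
\[
Q_v(z)=z_v^2+\frac12\sum_{c\text{ child of }v}Q_c(z),\qquad
P_v(z)=\sum_{s=1}^i2^{-(i-s)}\sum_{w\text{ sibling of }v_s}Q_w(z).
\]
Thus $Q_v$ measures the flow in the subtree of $v$, and $P_v$ measures the flow that
has left the path of $v$. Both discount geometrically with the distance.

For a leaf $\ell$ and $0\le h<k$, let $\mathcal A(\ell,h)$ be the set of nodes that
lie exactly $h$ levels below a sibling of some node on the path of $\ell$. For fixed
$\ell$, these sets partition the nodes of its forest that are off its path. No node
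of $\mathcal A(\ell,h)$ is an ancestor of another, so every path meets
$\mathcal A(\ell,h)$ at most once.

Let $\Lambda\colon\mathcal Z\to\R^n$ be the injective linear map whose coordinates are
the values $z_v$ for all nodes $v$, followed by the Hadamard transforms of
$(z_v)_{v\in\mathcal A(\ell,h)}$ for all leaves $\ell$ and all $h$. The domain is
\[
\dom=\mathcal Y\times\mathcal Y,\qquad\mathcal Y=\Lambda(\mathcal Z)\cap[-1,1]^n.
\]
Each forest has at most $\frac4{11}N12^k$ nodes and exactly $\frac13N12^k$ leaves. It
contributes at most three times the product of these numbers to $n$. Hence
\begin{equation}
2n\le N^3\,144^k.
\label{eq:dimension}
\end{equation}

\begin{lem}
\label{lem:domination}
For every leaf $\ell$ there is a diagonal matrix $\W_\ell\succeq0$ with
$\tr(\W_\ell)\le2$ such that, for all $z\in\mathcal Z$,
\[
\Psi_\ell(z):=\sum_{v\text{ on the path of }\ell}\ \sum_{w\text{ sibling of }v}Q_w(z)
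=\|\Lambda z\|_{\W_\ell}^2.
\]
Moreover, $P_v\le\Psi_\ell$ for each $v$ on the path of $\ell$, and the sum of $P_v$
over this path is at most $2\Psi_\ell$.
\end{lem}

\begin{proof}
Expanding $Q_w$ gives $\Psi_\ell(z)=\sum_h2^{-h}\sum_{v\in\mathcal A(\ell,h)}z_v^2$.
By (\ref{eq:hadamard}), each inner sum is a diagonal form of trace one in
$\Lambda z$. The last two claims follow from the definition of $P_v$ and
$\sum_{j\ge0}2^{-j}=2$.
\end{proof}

\subsection{Analysis of the adversary}

The adversary will measure the flow below its current node against the flow that has
left its path. Let $Q$ and $P$ be positive semidefinite quadratic forms, and let $U$
be a subspace. Writing their restrictions to $U$ as matrices, define the relative
trace
\[
\rt_U(Q\mid P)=\lim_{\epsilon\downarrow0}\tr\big(Q(P+\epsilon I)^{-1}\big)\in[0,\infty].
\]
It is finite exactly when $Q$ vanishes on the kernel of $P$ in $U$. In that case it
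equals $\sum_jQ(e_j)$, for any $P$-orthonormal basis $(e_j)$ of $U$ modulo this
kernel. We use three facts.
\begin{enumerate}
\item[(a)] The relative trace is additive and non-decreasing in $Q$, and
non-increasing in $P$. Also, $\rt_U(Q\mid\lambda P)=\rt_U(Q\mid P)/\lambda$ for
$\lambda>0$.
\item[(b)] If $\rt_U(Q\mid P)\le\lambda<\infty$, then $Q\le\lambda P$ on $U$.
\item[(c)] If $Q\le P$ and $U\subseteq U'$, then
$\rt_{U'}(Q\mid P)\le\rt_U(Q\mid P)+\dim U'-\dim U$.
\end{enumerate}
Fact (a) follows from the definition. Fact (b) holds because the largest eigenvalue
of $Q$ relative to $P$ is at most the sum of all of them. For (c), extend a
$P$-orthonormal basis from $U$ to $U'$, and note that each new vector contributes at
most $1$.

The interaction has $N$ rounds. In round $t$ the adversary receives two flows, and
$U_t$ denotes the span of all flows received so far. It then chooses a node $v_t$.
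In the $j$-th group of $k$ rounds it walks from a root $r_j$ to a leaf $\ell_j$ of
the $j$-th forest.

\begin{lem}
\label{lem:walk}
The adversary can choose the nodes so that $\rt_{U_t}(Q_{v_t}\mid P_{v_t})\le1$ in
every round $t$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of available nodes in round $t$, and let
$S=\sum_{c\in\mathcal C}Q_c$.

If a new forest begins, $\mathcal C$ is its set of $4N$ roots, and we put $K=S$. By
(c) with $U=\{0\}$, we have $\rt_{U_t}(S\mid K)\le\dim U_t\le2N$.

Otherwise $\mathcal C$ is the set of $12$ children of $v=v_{t-1}$, and we put
$K=\frac12P_v+S$. Since $S\le2Q_v$, fact (a) and the previous round give
\[
\rt_{U_{t-1}}(S\mid K)\le\rt_{U_{t-1}}\big(2Q_v\mid\tfrac12P_v\big)\le4.
\]
Since $S\le K$ and $\dim U_t\le\dim U_{t-1}+2$, fact (c) gives
$\rt_{U_t}(S\mid K)\le6$.

In both cases $\rt_{U_t}(S\mid K)\le|\mathcal C|/2$. By additivity, some
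$c\in\mathcal C$ has $\rt_{U_t}(Q_c\mid K)\le\frac12$, and we set $v_t=c$. In both
cases the definition of $P_c$ says that $P_c=K-Q_c$. By (b), $P_c\ge\frac12K$ on
$U_t$, and so $\rt_{U_t}(Q_c\mid P_c)\le1$.
\end{proof}

Next, we turn the nodes into the vectors of the chain.

\begin{lem}
\label{lem:chain}
Suppose that in each round $t=1,\dots,N$ the adversary receives
$x_t,y_t\in\Lambda(\mathcal Z)$. It can reply with $\phi_t\in\R^n$ so that, with
$\phi_0=\phi_{N+1}=0$, the following hold.
\begin{enumerate}
\item[(i)] $\ip{\phi_t}{x_s}=\ip{\phi_t}{y_s}=0$ whenever $s\le t$.
\item[(ii)] There is $u^*\in\mathcal Y$ with $\ip{\phi_t}{u^*}=1$ for all $t\in[N]$.
\item[(iii)] There is a diagonal $\W'\succeq0$ with $\tr(\W')\le6N$ and
$\sum_{t=1}^N\ip{\phi_t}{u}^2\le\|u\|_{\W'}^2$ for all $u\in\R^n$.
\item[(iv)] There is a diagonal $\W\succeq0$ with $\tr(\W)\le84m$ and
$\sum_{t=1}^{N+1}\ip{\phi_t-\phi_{t-1}}{u}^2\le\|u\|_\W^2$ for all
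$u\in\Lambda(\mathcal Z)$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:walk} to the flows $\Lambda^{-1}x_t$ and $\Lambda^{-1}y_t$. By
(b), every $z\in U_t$ satisfies $z_{v_t}^2\le Q_{v_t}(z)\le P_{v_t}(z)$. The
Hahn--Banach theorem, for the seminorm $\sqrt{P_{v_t}}$, gives a linear functional
$\psi_t$ on $\mathcal Z$ with
\[
\psi_t(z)=z_{v_t}\quad\forall z\in U_t,\qquad
\psi_t(z)^2\le P_{v_t}(z)\quad\forall z\in\mathcal Z.
\]
Lemma~\ref{lem:domination}, applied to any leaf whose path contains $v_t$, shows that
$P_{v_t}(z)\le2\|\Lambda z\|_\infty^2$. Thus
$|z_{v_t}-\psi_t(z)|\le(1+\sqrt2)\|\Lambda z\|_\infty$. A second application of
Hahn--Banach gives $\phi_t\in\R^n$ with
\[
\ip{\phi_t}{\Lambda z}=z_{v_t}-\psi_t(z)\quad\forall z\in\mathcal Z,\qquad
\|\phi_t\|_1\le1+\sqrt2.
\]
All of these choices depend only on rounds $1,\dots,t$. Property (i) is immediate.

For (ii), let $z^*$ be the indicator of $\{v_1,\dots,v_N\}$. It is a flow that follows
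one path in each forest, so it has at most one non-zero value on each
$\mathcal A(\ell,h)$. By (\ref{eq:hadamard}), $u^*=\Lambda z^*$ lies in $\mathcal Y$.
The form $P_{v_t}$ involves only nodes that were not chosen. Hence $\psi_t(z^*)=0$
and $\ip{\phi_t}{u^*}=1$.

For (iii), let $\W'=\sum_t\|\phi_t\|_1\diag(|\phi_t|)$. Its trace is at most
$(1+\sqrt2)^2N\le6N$, and the inequality is Cauchy--Schwarz.

For (iv), let $u=\Lambda z$, and read $z_{v_0}$ and $z_{v_{N+1}}$ as zero. If $v_t$ is
a child of $v_{t-1}$, then $z_{v_{t-1}}-z_{v_t}$ is the sum of $z_w$ over the $11$
siblings $w$ of $v_t$. Its square is at most $11\sum_wQ_w(z)$. The remaining
differences involve only the roots $r_j$ and the leaves $\ell_j$. Therefore
\[
\sum_{t=1}^{N+1}(z_{v_t}-z_{v_{t-1}})^2\le\sum_{j=1}^m\big(11\Psi_{\ell_j}(z)+2z_{r_j}^2+2z_{\ell_j}^2\big).
\]
By Lemma~\ref{lem:domination},
$\sum_t\psi_t(z)^2\le\sum_tP_{v_t}(z)\le2\sum_j\Psi_{\ell_j}(z)$. It follows that
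\[
\sum_{t=1}^{N+1}\ip{\phi_t-\phi_{t-1}}{u}^2
\le2\sum_{t=1}^{N+1}(z_{v_t}-z_{v_{t-1}})^2+8\sum_{t=1}^N\psi_t(z)^2
\le\sum_{j=1}^m\big(38\Psi_{\ell_j}(z)+4z_{r_j}^2+4z_{\ell_j}^2\big).
\]
The right-hand side is a diagonal form in $u$ of trace at most $(76+8)m$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $C=e^{20}$, and set
\[
k=\min\{T,\lfloor(\ln d)/20\rfloor\}\ge1,\qquad m=\lceil(T+1)/k\rceil.
\]
Then $T+1\le N\le2T$. Since $8T^3\le d^{3/4}$ and $144^k\le d^{1/4}$, the bound
(\ref{eq:dimension}) gives $2n\le d$. Consider the game
\[
f(x,y)=\sum_{t=1}^N\ip{\phi_t}{y}\ip{\phi_t-\phi_{t-1}}{x}-\ip{\phi_1}{y}
\]
on $\mathcal Y\times\mathcal Y$. Its gradients are
\begin{equation}
\nabla_xf=\sum_{t=1}^N\ip{\phi_t-\phi_{t+1}}{y}\phi_t,\qquad
\nabla_yf=\sum_{t=1}^N\ip{\phi_t-\phi_{t-1}}{x}\phi_t-\phi_1.
\label{eq:gradients}
\end{equation}

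\textbf{Consistency:} We pass the $s$-th query $(x_s,y_s)$ of the algorithm to the
adversary of Lemma~\ref{lem:chain} in round $s$. By (i), the values of
(\ref{eq:gradients}) at this query depend only on $\phi_1,\dots,\phi_s$. So we can
answer the query at once, and the answer is correct for the final game. In rounds
$T+1,\dots,N$ we pass the output $(\hat x,\hat y)$. The algorithm is deterministic,
so it has the same queries and output when it is run on the final game.

\textbf{Error:} The points $\pm u^*$ lie in $\mathcal Y$. By (i) and (ii),
\[
f(\hat x,-u^*)=1-\ip{\phi_N}{\hat x}=1,\qquad f(u^*,\hat y)=0.
\]
By (\ref{eq:gap}), the error is at least $1$.

\textbf{Smoothness:} Let $\B_0=\sqrt k\,\W+\W'/\sqrt k+\eta I$, with $\eta>0$ small
enough that $\tr(\B_0)<91N/\sqrt k$. This is possible by (iii) and (iv), as
$m\sqrt k=N/\sqrt k$. For $y,y'\in\mathcal Y$ and any $u\in\R^n$, Cauchy--Schwarz and
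the same two properties give
\[
\sum_{t=1}^N\ip{\phi_t-\phi_{t+1}}{y-y'}\ip{\phi_t}{u}
\le\|y-y'\|_\W\|u\|_{\W'}\le\|y-y'\|_{\B_0}\|u\|_{\B_0}.
\]
So $\nabla_xf$ changes by at most $\|y-y'\|_{\B_0}$ in the norm
$\|\cdot\|_{\B_0^{-1}}$. The same argument applies to $\nabla_yf$. The operator is
therefore $\B$-smooth for $\B=\diag(\B_0,\B_0)$, and $\tr(\B)<364\,T/\sqrt k$.

Finally, $k\ge\min\{T,(\ln d)/40\}$, and the theorem follows from (\ref{eq:scaling}).
\end{proof}

\section{Analysis of the randomized lower bound}
\label{sec:random}

Let $N=T+1$, $\mu=1/(16N)$, $\theta=e^{-1/\mu}$ and $b=\lceil2N/\theta\rceil$. Take a
complete $b$-ary tree with root $o$ and $N$ levels below the root. A \emph{subflow} is
a non-negative assignment $z$ with $z_o=1$ in which the value at each node is at
least the sum of the values at its children. We map a subflow to the vector with the
following coordinates:
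\begin{itemize}
\item the values $z_v$ for $v\ne o$;
\item for each of the $N$ levels, the Hadamard transform of the values on that level;
\item for each root-to-leaf path $o=v_0,v_1,\dots,v_N$, the Hadamard transform of
$(z_{v_{t-1}}-z_{v_t})_{t=1}^N$.
\end{itemize}
The map is affine and injective, and we let $\dom$ be its image. Each transformed
vector has $\ell_1$-norm at most $1$, so $\dom$ lies in a cube $[-1,1]^{d'}$. Here
$d'=O(Nb^N)=e^{O(T^2)}$. By (\ref{eq:hadamard}), there is a diagonal $\bS\succeq0$ of
trace $N$ such that $\ip{\bS x}{x'}=\sum_{v\ne o}z_vz'_v$ whenever $x,x'$ are the
images of $z,z'$.

Fix a root-to-leaf path, and write $s_t=z_{v_t}$, so that
$1=s_0\ge s_1\ge\dots\ge s_N\ge0$. Let $\alpha(s)=0$ on $[0,\theta]$ and
$\alpha(s)=1+\mu\ln s$ on $[\theta,1]$. With $e_v$ denoting the unit vector of the
coordinate $z_v$, define
\[
F(x)=\sum_{t=1}^NG_t(x)\,e_{v_t}+\mu\bS x,\qquad G_t(x)=\alpha(s_{t-1})(s_t-s_{t-1}).
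\]

\begin{lem}
\label{lem:operator}
$F$ is monotone, and it is $\B$-smooth for some $\B$ with $\tr(\B)<7\sqrt N$.
\end{lem}

\begin{proof}
Let $x,x'\in\dom$, and let $\Delta_t=s_t(x)-s_t(x')$. Then $\Delta_0=0$ and
$\|\Delta\|\le\|x-x'\|_\bS$. The function $G_t$ is Lipschitz on the segment from $x'$
to $x$. At almost every point of the segment, its derivative is
\[
\dot G_t=\alpha_{t-1}(\Delta_t-\Delta_{t-1})+\kappa_t\Delta_{t-1},
\]
where $\alpha_t=\alpha(s_t)$ and $\kappa_t=\alpha'(s_{t-1})(s_t-s_{t-1})$. We take
$\kappa_t=0$ if $\Delta_{t-1}=0$. Since $0\le s_t\le s_{t-1}$ and
$0\le s\alpha'(s)\le\mu$, we have $|\kappa_t|\le\mu$. Moreover,
$1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$. Summation by parts gives
\[
\sum_{t=1}^N\alpha_{t-1}(\Delta_t-\Delta_{t-1})\Delta_t
\ge\frac12\sum_{t=1}^N\alpha_{t-1}(\Delta_t^2-\Delta_{t-1}^2)\ge0.
\]
Hence $\sum_t\dot G_t\Delta_t\ge-\mu\|\Delta\|^2\ge-\mu\|x-x'\|_\bS^2$. Integrating
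along the segment and adding the contribution of $\mu\bS x$ proves monotonicity.

By (\ref{eq:hadamard}), there is a diagonal $\W\succeq0$ of trace one, supported on
the coordinates of the chosen path's transform, with
$\sum_t(\Delta_t-\Delta_{t-1})^2=\|x-x'\|_\W^2$. The formula for $\dot G_t$ gives
$\|G(x)-G(x')\|\le\|x-x'\|_\W+\mu\|x-x'\|_\bS$. Let $\W'$ be the projection onto the
$N$ coordinates $z_{v_t}$. For every $u\in\R^{d'}$,
\[
\ip{F(x)-F(x')}{u}\le\big(\|x-x'\|_\W+\mu\|x-x'\|_\bS\big)\|u\|_{\W'}+\mu\|x-x'\|_\bS\|u\|_\bS.
\]
Let $\B_1=\sqrt N\,\W+(\W'+\bS)/\sqrt N+\eta I$. The right-hand side is at most
$(1+2\mu\sqrt N)\|x-x'\|_{\B_1}\|u\|_{\B_1}$, and $1+2\mu\sqrt N\le2$. So we can take
$\B=2\B_1$, whose trace is less than $7\sqrt N$ for small $\eta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Choose the path uniformly at random, and fix the random bits of the algorithm. Regard
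its output as query number $N$. Consider the modified oracle that answers query $t$
with $\sum_{r\le t}G_re_{v_r}+\mu\bS x$. This answer depends on the path only through
$v_1,\dots,v_t$.

With the modified oracle, query $t$ is a function of $v_1,\dots,v_{t-1}$. The node
$v_t$ is uniform among $b$ children whose values sum to at most $1$. By Markov's
inequality, query $t$ has $s_t>\theta$ with probability at most $1/(b\theta)$. So with
probability at least $\frac12$, query $t$ has $s_t\le\theta$ for every $t\in[N]$. On
this event, query $t$ has $G_r=0$ for all $r>t$. The modified answers are then the
true ones, and the output $\hat x$ of the true run has
$s_N(\hat x)\le\theta\le\frac18$.

Let $y\in\dom$ be the image of the subflow with $s_0=\dots=s_{N-1}=1$,
$s_N=\frac12$, and zero off the path. Then $G_t(y)=0$ for $t<N$ and
$G_N(y)=-\frac12$. Since $\ip{\bS y}{\hat x}\ge0$ and $\ip{\bS y}{y}\le N$, on the
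event above we have
\[
\err(\hat x)\ge\ip{F(y)}{\hat x-y}\ge\frac12\Big(\frac12-\frac18\Big)-\mu N=\frac18.
\]
The error is never negative, so its expectation over the path is at least
$\frac1{16}$. Averaging over the random bits, there is a fixed path on which the
algorithm has expected error at least $\frac1{16}$. The theorem follows from
Lemma~\ref{lem:operator} and (\ref{eq:scaling}).
\end{proof}

\end{document}
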